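# Counts Replace the Union Bound: An Optimal Finite LIL for Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the error of an empirical mean can be in a multi-armed bandit when nothing is known about the sampling rule except how often it pulled each arm. The answer is an explicit function of the pull counts, computed from a convex hull. It gives confidence bounds that hold for all arms and all times under every sampling rule. They do not involve the number of arms, which may be infinite. For every vector of counts, an ordinary elimination tournament attains the bound up to a vanishing fraction of one standard error. The same holds for the $m$-th largest error. In particular, an arm that received $N$ of $t$ samples needs only the Bonferroni correction for $t/N$ arms, however many were tried. As an application, the freedom from a union bound enjoyed by lil'UCB extends to every sampling rule that gives its chosen arm a constant share of the samples.

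## 1 Introduction

This paper studies how far the empirical means of a stochastic multi-armed bandit can stray from the true means under adaptive sampling. There are finitely or countably many arms, with means $\mu_i$. At time $t$ a *sampling rule* picks an arm $I_t$, measurable with respect to the past $\mathcal F_{t-1}$, and observes $\mu_{I_t}+\xi_t$. We assume only that $\xi_t$ is $\mathcal F_t$-measurable and
$$\mathbb E[e^{\theta\xi_t}\mid\mathcal F_{t-1}]\le e^{\theta^2/2}\qquad\text{for all }\theta\in\mathbb R .$$
The rule may be randomized and may even know the means. Let $T_i(t)$ be the number of pulls of arm $i$ up to time $t$, let $\widehat\mu_i(t)$ be its empirical mean, and let
$$S_i(t)=T_i(t)\,(\widehat\mu_i(t)-\mu_i)$$
be its accumulated noise. We seek bounds on $S_i(t)$ that hold for all $i$ and $t$ at once, so that they apply to whichever arm is eventually reported.

For one arm the answer is the law of the iterated logarithm (LIL), whose finite forms go back to Darling and Robbins [2]. For $n$ arms the usual remedy is a union bound. After $N$ pulls it gives approximately $\sqrt{2N(\log(n/\delta)+\log\log N)}$. In 2013, Jamieson, Malloy, Nowak and Bubeck [1] showed that a particular procedure can do without the $\log n$. Their lil'UCB algorithm uses single-arm confidence bounds and stops when one arm holds a large majority of the pulls. Their proof of correctness depends on the sampling rule.

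Later work sharpened the time-uniform bounds [3, 4] and confined the $\log n$ to the leading arms [5]. In 2026 the instance-wise sample complexity of best-arm identification was settled up to constants [6, 7]. These results either keep a union bound over arms or concern specially designed algorithms.

The error of a selected arm, known as the *winner's curse*, has also been studied directly. It can be bounded by the information used in the selection [8, 9], which depends on the rule and may be as large as $\log n$. When the number of arms in each stage is fixed in advance, it is at most the sum of the stagewise maxima [10]. With fixed sample sizes, the observed gaps can reduce the correction [11, 12]. Confidence levels that depend on pull counts appear in indices for regret minimization [13, 14], but without simultaneous coverage. To our knowledge, the question suggested by the lil'UCB stopping rule has remained unanswered: *what do the pull counts alone certify?*

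A short calculation suggests the answer. Let
$$K_t(s)=\#\{j:\ T_j(t)\ge s\}$$
be the number of arms that have received an $s$-th pull. Suppose the noise of an arm runs at level $v_r$ around its $r$-th pull. The part of this run from pull $s$ to pull $N$ has probability about $\exp(-\frac12\sum_{r=s}^N v_r^2)$, and only $K_t(s)$ arms had the chance to attempt it. So the exponent should be at most about $\log K_t(s)$, for every $s$. Accordingly, for $g(1)\ge\dots\ge g(N)\ge0$ we define
$$\Psi(g)=\max\Big\{\sum_{s=1}^N v_s\ :\ \tfrac12\sum_{r=s}^N v_r^2\le g(s)\ \text{ for } s=1,\dots,N\Big\}.\tag{1}$$

We prove that the largest possible value of $S_i(t)$, for an arm with $N$ pulls and at confidence $1-\delta$, is
$$\Psi\big(\log K_t(\cdot)+\log(1/\delta)+\log\log N\big)+o(\sqrt N).$$
The $\log\log N$ term is absent if $N$ is fixed in advance. The remainder is uniform over sampling rules and count vectors, and its ratio to $\sqrt N$ vanishes as soon as any one of the three terms is large at $s=N$. The worst-case $z$-score is therefore determined up to an additive $o(1)$.

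Several ingredients come from elsewhere. Read backwards in time, (1) is the variational problem for the ground state of the generalized random energy model, whose convex hull solution is known [15]. The tubes in our lower bound are borrowed from the study of inhomogeneous branching processes [16, 17]. Spending error probability in order of arrival is standard in online testing [18]. The difficulty here is that the counts are themselves chosen adaptively, so the bound must hold for all count vectors at once. We handle this by ranking the arms afresh at each depth $s$ and by rounding the dual of (1) to a small family of betting strategies.

Throughout, logarithms are natural, $\log_+=\max(\log,0)$, and $O(\cdot)$ hides universal constants.

## 2 Lower Bound

We first show that errors of size $\Psi$ occur, and that no exotic rule is needed to produce them. A *schedule* is a sequence of integers $K(1)\ge\dots\ge K(N)\ge1$. The *tournament* with this schedule starts with $K(1)$ arms whose rewards are independent $\mathcal N(0,1)$ variables. In round $s$ it keeps the $K(s)$ surviving arms with the largest sums and pulls each of them once.

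**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\delta\in(0,1/2]$ and $m\ge1$, let $K$ be a schedule with $K(N)\ge2m-1$, and put*
$$g(s)=1+\log\frac{K(s)}m+\frac1m\log\frac1\delta .$$
*With probability at least $\delta$, at least $m$ arms finish round $N$ of the tournament with sums at least*
$$\Psi(g)-C\sqrt N\,g(N)^{-1/7}.$$

For $m=1$ this covers every count vector, up to the order of its entries, and every positive entry $N$ of that vector. Let $K(s)$ be the number of entries that are at least $s$. Run the tournament for $N$ rounds, stop pulling the leader, and pull the other finalists until the prescribed counts are reached.

The proof retains the arms that stay in a narrow tube around the optimal path in (1), and checks that there is room for them in the schedule. It is given in Appendix A.

## 3 Procedure

Figure 1 describes the confidence radius. It needs no information about the sampling rule, the order of the pulls, or arms that were never pulled.

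> **Count radius**
>
> **input:** confidence $\delta$, the counts $T_j(t)$, and an arm $i$ with $N=T_i(t)\ge1$
>
> 1. Set $g(s)=1+\log K_t(s)+\log(1/\delta)+\log\log(eN)$ for $1\le s\le N$.
> 2. Set $g(N+1)=0$ and let $\widehat g$ be the greatest convex minorant of $g$ on $\{1,\dots,N+1\}$.
> 3. Set $v_s=\sqrt{2(\widehat g(s)-\widehat g(s+1))}$ for $1\le s\le N$.
>
> **output:** $\displaystyle r_i(t)=\frac1N\sum_{s=1}^N v_s+\frac{C\,g(N)^{-1/7}}{\sqrt N}$

*Figure 1: The count radius. By Lemma 1 below, $\sum_s v_s=\Psi(g)$.*

**Theorem 2.** *There is a universal constant $C$ such that, for every sampling rule and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $t\ge1$ and $m\ge1$, all but at most $m-1$ of the arms $i$ pulled by time $t$ satisfy, with $N=T_i(t)$,*
$$S_i(t)\le\Psi(g)+C\sqrt N\,g(N)^{-1/7}\tag{2}$$
*for every nonincreasing $g$ on $\{1,\dots,N\}$ such that*
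$$g(s)\ge1+\log_+\frac{K_t(s)}m+\frac1m\log\frac1\delta+\log\log(eN).\tag{3}$$
*If an integer $M$ is fixed in advance and the claim is restricted to arms with $M/2<T_i(t)\le M$, the term $\log\log(eN)$ may be deleted.*

Taking $m=1$ gives $\mu_i\ge\widehat\mu_i(t)-r_i(t)$ for all arms and times. Upper confidence bounds follow by negating the rewards. The theorem also applies to any fixed subset of the arms, with $K_t$ counting only that subset, and the proof is unchanged.

The last sentence of Theorem 2, with $M=N$, matches Theorem 1. Together they determine, for every schedule, the worst-case upper $\delta$-quantile of the $m$-th largest error up to $O(\sqrt N g(N)^{-1/7})$.

Since $K_t(s)\le t/s$, the theorem has a simple consequence that depends only on an arm's share of the samples.

**Corollary 1.** *There is a universal constant $C'$ such that, under every sampling rule, with probability at least $1-\delta$, for all $i$ and $t$ with $N=T_i(t)\ge1$,*
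$$\widehat\mu_i(t)-\mu_i\le\frac{\sqrt{2\Lambda}+C'\Lambda^{-1/7}}{\sqrt N},\qquad \Lambda=\log\Big(\frac tN\cdot\frac{e\log(eN)}{\delta}\Big).$$

The next corollary is an LIL for the whole bandit. It shows that the iterated logarithm enters (3) in the right place and with the right coefficient.

**Corollary 2.** *Under every sampling rule, almost surely,*
$$\limsup_{N\to\infty}\ \sup_{(i,t):\,T_i(t)=N}\ \frac{S_i(t)-\Psi\big(\log K_t(\cdot)+\log\log N\big)}{\sqrt N}\le0,$$
*where the argument of $\Psi$ is restricted to $\{1,\dots,N\}$. Conversely, let $K^{(q)}$, $q\ge1$, be any schedules of lengths $2^q$ with $K^{(q+1)}(s)\ge K^{(q)}(s)$ for $s\le2^q$. If their tournaments are run one after another on fresh arms, the limit superior equals $0$ almost surely.*

We prove Theorem 2 with three lemmas. The first solves (1), the second rounds the solution, and the third controls the noise.

## 4 Proof of Theorem 2

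Let $\theta_1\ge\dots\ge\theta_N>0$. Call $s$ a *break* of $\theta$ if $s=1$ or $\theta_s<\theta_{s-1}$. With the convention $1/\theta_0=0$, summation by parts gives, for all real $y_1,\dots,y_N$,
$$\sum_{s=1}^N\frac{y_s}{\theta_s}=\sum_{s=1}^N\Big(\frac1{\theta_s}-\frac1{\theta_{s-1}}\Big)\sum_{r=s}^Ny_r .\tag{4}$$
The coefficients on the right are nonnegative and vanish except at breaks. With $g(N+1)=0$, define
$$D(\theta,g)=\frac12\sum_{s=1}^N\theta_s+\sum_{s=1}^N\Big(\frac1{\theta_s}-\frac1{\theta_{s-1}}\Big)g(s)=\frac12\sum_{s=1}^N\theta_s+\sum_{s=1}^N\frac{g(s)-g(s+1)}{\theta_s}.\tag{5}$$

**Lemma 1.** *Let $g$ be nonincreasing with $\Lambda=g(N)\ge1$, and obtain $v$ from $g$ by steps 2 and 3 of Figure 1.*

*(a) We have $v_1\ge\dots\ge v_N\ge\sqrt{2\Lambda/N}$. Moreover $\frac12\sum_{r\ge s}v_r^2\le g(s)$ for all $s$, with equality at the breaks of $v$.*

*(b) We have $\Psi(g)\le D(\theta,g)$ for every $\theta$, and $\Psi(g)=D(v,g)=\sum_sv_s$.*

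*(c) If $y\ge0$ and $h(s)\le g(s)+y+\log(N/s)$ for all $s$, then*
$$\Psi(h)\le\Psi(g)+\big(y+3+\log(2\Lambda)\big)\sqrt{N/(2\Lambda)} .$$

**Proof.** (a) The sequence $v$ is nonincreasing because $\widehat g$ is convex. The linear function $(N+1-s)\Lambda/N$ is a minorant of $g$, so $v_N^2/2=\widehat g(N)\ge\Lambda/N$. Finally, $\frac12\sum_{r\ge s}v_r^2=\widehat g(s)$, and the greatest convex minorant touches $g$ at its endpoints and wherever its slope changes.

(b) Let $u$ be feasible in (1). Then $u_s\le\theta_s/2+u_s^2/(2\theta_s)$, and (4) with $y_s=u_s^2/2$ gives $\sum u_s\le D(\theta,g)$. By (a), $v$ is feasible, and all these inequalities are equalities when $u=\theta=v$.

(c) Since $\Psi$ is monotone, we may assume $h(s)=g(s)+y+\log(N/s)$. Put $b=\sqrt{N/(2\Lambda)}$ and $\theta_s=\max(v_s,s^{-1/2})$. By (a), $\theta_s=v_s$ for $s\ge b^2$, so $\frac12\sum\theta_s\le\frac12\sum v_s+b$. Also $1/\theta_s\le1/v_s$ and $1/\theta_s\le\min(b,\sqrt s)$. The second form of (5) gives
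$$D(\theta,h)\le D(v,g)+b+yb+\sum_{s<N}\min(b,\sqrt s)\log(1+1/s).$$
The terms with $s\le b^2$ sum to at most $2b$. The others sum to at most $b\log(N/b^2)=b\log(2\Lambda)$. ∎

We now describe the family of sequences to which $v$ will be rounded. Fix an integer $M\ge1$. For $l\ge1$ define the level $\alpha_l$ and the grid $G_l$ by
$$\alpha_l=\frac{l^{3/2}}{\sqrt M},\qquad G_l=\Big\{\big\lfloor rM/4^{\lceil\log_2l\rceil}\big\rfloor:\ r=0,1,\dots,4^{\lceil\log_2l\rceil}\Big\}.$$
Then $\alpha_{l+1}-\alpha_l\le3\sqrt{l/M}$, $G_l\subseteq G_{l+1}$ and $|G_l|\le5l^2$. Rounding an integer in $[0,M]$ up to $G_l$ increases it by at most $M/l^2$.

A *pattern* $P$ at scale $M$ consists of integers $1\le j_0\le j$ and cut points $c_{j_0}\ge\dots\ge c_j$ with $c_l\in G_l$. We say that it has levels $j_0,\dots,j$ and *starts* at $c_j+1$. For $s>c_j$ it prescribes the values
$$\theta^P_s=\alpha_l\quad\text{if } c_l<s\le c_{l-1},$$
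where $c_{j_0-1}=\infty$. Its weight is $\pi(P)=\prod_{l=j_0}^j(20\,l^4)^{-1}$. At each scale,
$$\sum_P\pi(P)\le\sum_{j_0\ge1}\sum_{j\ge j_0}\prod_{l=j_0}^j\frac1{4l^2}\le\frac13\sum_{j_0\ge1}j_0^{-2}<1 .\tag{6}$$

**Lemma 2.** *Let $N\le M$ and let $g$ be nonincreasing with $g(N)\ge1$. There are an integer $j_0\ge(g(N)/4)^{1/3}$ and a sequence $\theta_1\ge\dots\ge\theta_N$ with values in $\{\alpha_l:l\ge j_0\}$ such that:*

*(a) $D(\theta,g)\le\Psi(g)+9\sqrt{M/j_0}$.*

*(b) If $s$ is a break of $\theta$ and $\theta_s=\alpha_j$, then $g(s)\le4j^3$, and $\theta_s,\dots,\theta_N$ are prescribed by a pattern with levels $j_0,\dots,j$ that starts at $s$.*

**Proof.** We round first the values of $v$ and then the positions of its breaks.

**Step 1: Values.** By Lemma 1(a), $v_N\ge\sqrt{2g(N)/M}\ge\alpha_1$. Let $u_s$ be the largest level not exceeding $v_s$, and write $u_N=\alpha_{j_0}$. Then $(2j_0)^3\ge(j_0+1)^3>2g(N)$, which is the claimed bound on $j_0$.

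Every break of $u$ is a break of $v$, so $g(s)=\frac12\sum_{r\ge s}v_r^2$ there. By (4),
$$D(u,g)=\sum_s\Big(\frac{u_s}2+\frac{v_s^2}{2u_s}\Big)=\Psi(g)+\sum_s\frac{(v_s-u_s)^2}{2u_s}.$$
If $u_s=\alpha_l$, the corresponding term of the last sum is at most $4.5/\sqrt{lM}$. Hence $D(u,g)\le\Psi(g)+4.5\sqrt{M/j_0}$.

**Step 2: Positions.** For $l\ge j_0$ let $d_l=\#\{s\le N:v_s\ge\alpha_{l+1}\}$, and let $c_l$ be $d_l$ rounded up to $G_l$. Since the grids are nested, $c_l$ is nonincreasing in $l$. It is zero for large $l$. Define
$$\theta_s=\alpha_{j_0}+\sum_{l\ge j_0}(\alpha_{l+1}-\alpha_l)\mathbf 1\{s\le c_l\}.$$
The same formula with $d_l$ in place of $c_l$ gives $u_s$, so $\theta\ge u$. The second form of (5) yields
$$D(\theta,g)-D(u,g)\le\frac12\sum_{l\ge j_0}3\sqrt{\frac lM}\cdot\frac M{l^2}\le4.5\sqrt{M/j_0},$$
which proves (a).

If $s$ is a break of $\theta$ and $\theta_s=\alpha_j$, then $s=c_j+1$, and $c_{j_0},\dots,c_j$ is the required pattern. The index $d_j+1\le s$ is a break of $v$, and $v_r<\alpha_{j+1}$ for $r>d_j$. Therefore
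$$g(s)\le g(d_j+1)=\tfrac12\sum_{r>d_j}v_r^2\le\tfrac12(j+1)^3\le4j^3 .\qquad∎$$

Next fix weights $w_M>0$ on some set of scales, with $\sum_Mw_M\le1$, and fix $m\ge1$. A *bet* is a triple $\tau=(M,P,k)$, where $P$ is a pattern at scale $M$ with top level $j$, and $k$ is an integer with $1\le k\le me^{4j^3}$. Put
$$p_\tau=\frac{w_M\,\pi(P)\,\delta^{1/m}\min(1,m/k)}{30j^3}.$$
If $P$ starts at $s$, the bet is attached to the $k$-th arm, in order of time, to receive an $s$-th pull, if there is one. Call this arm $i$, and let $\xi_{i,r}$ be the noise in its $r$-th pull. The bet *wins* if, for some $N\ge s$, the arm receives $N$ pulls and
$$\sum_{r=s}^N\Big(\theta^P_r\xi_{i,r}-\tfrac12(\theta^P_r)^2\Big)\ge\log\frac1{p_\tau}.$$
An arm is *$m$-flagged* if some bet attached to it wins.

**Lemma 3.** *With probability at least $1-\delta$, for every $m\ge1$ fewer than $m$ arms are $m$-flagged.*

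**Proof.** Fix $m$.

**Step 1: A fixed set of bets.** For a bet $\tau$, set $\gamma^\tau_t=\theta^P_r$ if the pull at time $t$ is the $r$-th pull of the arm of $\tau$, the index $r$ is at least the start of $P$, and $\tau$ has not won before time $t$. Otherwise set $\gamma^\tau_t=0$. Since $I_t$ is predictable, so is $\gamma^\tau_t$.

For a set $A$ of $m$ bets, let $\gamma_t=\max_{\tau\in A}\gamma_t^\tau$. The process
$$\exp\sum_{t'\le t}\big(\gamma_{t'}\xi_{t'}-\gamma_{t'}^2/2\big)$$
is a nonnegative supermartingale starting at $1$. Suppose all bets in $A$ win and are attached to distinct arms. Then at each time at most one $\gamma^\tau_t$ is nonzero, so the process reaches $\prod_{\tau\in A}1/p_\tau$. By Ville's inequality, this event has probability at most $\prod_{\tau\in A}p_\tau$.

**Step 2: Summation.** We have $\sum_{k\le me^{4j^3}}\min(1,m/k)\le5j^3m$. With (6) this gives $\sum_\tau p_\tau\le m\delta^{1/m}/6$. The probability that $m$ distinct arms are $m$-flagged is therefore at most
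$$\frac1{m!}\Big(\sum_\tau p_\tau\Big)^m\le(e/6)^m\delta\le2^{-m}\delta .$$
Summing over $m$ finishes the proof. ∎

**Proof of Theorem 2.** Work on the event of Lemma 3. Let $i$ be an arm that is not $m$-flagged, let $N=T_i(t)$, and let $M$ be one of the chosen scales with $M/2<N\le M$. Suppose that $g$ is nonincreasing, $g(N)\ge1$, and
$$g(s)\ge\log_+\frac{K_t(s)}m+\frac1m\log\frac1\delta+\log\frac1{w_M}.\tag{7}$$
We show that (2) holds for this $g$.

Take $j_0$ and $\theta$ from Lemma 2, and let $s$ be a break with $\theta_s=\alpha_j$. Arm $i$ was the $k$-th arm to receive an $s$-th pull, for some $k\le K_t(s)\le me^{g(s)}\le me^{4j^3}$. So the pattern of Lemma 2(b), together with $k$, forms a bet attached to $i$. This bet did not win, and hence
$$\sum_{r=s}^N\Big(\theta_r\xi_{i,r}-\frac{\theta_r^2}2\Big)\le g(s)+\sum_{l=j_0}^j\log(600\,l^7).$$
Insert these bounds in (4), with $y_r=\theta_r\xi_{i,r}-\theta_r^2/2$. The term $\log(600\,l^7)$ appears only at breaks with $\theta_s\ge\alpha_l$, and their coefficients sum to at most $1/\alpha_l$. Thus
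$$S_i(t)\le D(\theta,g)+\sum_{l\ge j_0}\frac{\log(600\,l^7)}{\alpha_l}\le\Psi(g)+O\Big(\sqrt M\,\frac{\log(2j_0)}{\sqrt{j_0}}\Big).$$
Now $M<2N$, $j_0^{-1/2}\log(2j_0)=O(j_0^{-3/7})$ and $j_0\ge(g(N)/4)^{1/3}$. This gives (2).

For a single scale, take $w_M=1$. This proves the last sentence of the theorem.

For the main statement, use the scales $M=2^q$, $q\ge0$, with weights proportional to $1/((q+1)\log^2(q+2))$ and summing to $1$. If $M/2<N\le M$, then $q+1\le2\log(eN)$. If $g$ satisfies (3), then $g(N)\ge1+\log\log(eN)$, so $g+y$ satisfies (7) for some $0\le y\le2\log g(N)+O(1)$. Apply (2) to $g+y$. By Lemma 1(c),
$$\Psi(g+y)-\Psi(g)=O\big(\sqrt N\,g(N)^{-1/2}\log(2g(N))\big),$$
and this is absorbed by the remainder in (2). ∎

**Proof of Corollary 1.** Since $K_t(s)\le t/s$, the function $g(s)=\Lambda+\log(N/s)$ satisfies (3) with $m=1$. The constant function $\Lambda$ has $\Psi=\sqrt{2N\Lambda}$. Apply (2) and Lemma 1(c). ∎

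**Proof of Corollary 2.** Let $h(s)=\log K_t(s)+\log\log N$, with $N\ge16$. For fixed $\delta$, the function $h+2+\log(1/\delta)$ satisfies (3) with $m=1$. Since $h(N)\ge\log\log N\to\infty$, Theorem 2 and Lemma 1(c) show that the limit superior is at most $0$ with probability at least $1-\delta$. Now let $\delta\to0$.

For the converse, let $N=2^q$ and apply Theorem 1 to the $q$-th tournament, with $m=1$ and $\delta_q=1/(2\log(eN))$. Write $g_q$ for the resulting function. The tournaments are independent and $\sum_q\delta_q=\infty$. So almost surely the leader reaches $\Psi(g_q)-o(\sqrt N)$ for infinitely many $q$.

At the end of the $q$-th tournament,
$$K_t(s)\le\big(1+\log_2(N/s)\big)K^{(q)}(s)\le(2N/s)\,K^{(q)}(s).$$
Hence $h(s)\le g_q(s)+\log(N/s)$, and Lemma 1(c) gives $\Psi(h)\le\Psi(g_q)+o(\sqrt N)$. ∎

## 5 Implementation and Applications

The vertices of $\widehat g$ lie among $1$, $N+1$ and the points $T_j(t)+1$. At time $t$ there are at most $\sqrt{2t}$ distinct positive counts. Given their sorted histogram, one convex hull scan computes the radius in $O(\sqrt t)$ operations.

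Up to constants, $\Psi$ has the form of Dudley's entropy integral, with pull counts in the role of covering numbers.

**Proposition 1.** *If $g$ is nonincreasing and $g(N)\ge1$, then*
$$\frac14\sum_{s=1}^N\sqrt{\frac{g(s)}s}\le\Psi(g)\le3\sum_{s=1}^N\sqrt{\frac{g(s)}s}.$$

**Proof.** Let $r=\lceil s/2\rceil$. There are at least $r$ terms among $v_r,\dots,v_s$, and each is at least $v_s$. So $v_s\le\sqrt{2g(r)/r}$. Each $r$ arises at most twice, which gives the upper bound.

For the lower bound, let $N_k=\lfloor N/2^k\rfloor$ and consider the $k\ge0$ with $N_k\ge1$. Put $e_0=g(N)$ and $e_k=g(N_k)-g(N_{k-1})$ for $k\ge1$. Choose $u$ constant on each block $(N_{k+1},N_k]$, with $\frac12\sum u_s^2=e_k$ on that block. Then $u$ is feasible in (1), so $\Psi(g)\ge\sum_k\sqrt{N_ke_k}$. On the other hand $g(s)\le\sum_ke_k\mathbf 1\{s\le3N_k\}$, so $\sum_s\sqrt{g(s)/s}\le2\sqrt3\sum_k\sqrt{N_ke_k}$. ∎

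Write $L=1+\log(1/\delta)+\log\log(eN)$. Four examples show the range of behavior.

- *Uniform sampling of $n$ arms.* Here $\Psi=\sqrt{2N(\log n+L)}$, which is the union bound.
- *Two stages.* Suppose $n$ arms receive $fN$ pulls each and one of them is continued to $N$. If $(1-f)\log n\ge fL$, then $\Psi=\sqrt{2fN\log n}+\sqrt{2(1-f)NL}$. Otherwise $\Psi$ equals the union bound.
- *Halving schedules.* If $K_t(s)=O(N/s)$, Lemma 1(c) gives $\Psi=\sqrt{2NL}+O(\sqrt{N/L}\,\log(2L))$. The winner has essentially the radius of a single arm.
- *Very wide screening.* If $\log K_t(s)\le(N/s)^\gamma$ for a fixed $\gamma<1$, Proposition 1 shows that $\Psi$ is of order $\sqrt{NL}$, although $\exp(N^\gamma)$ arms may have been tried.

The parameter $m$ is useful when many arms are reported. Given any data-dependent set $R$ of arms and any $f\in(0,1)$, use (2) with $m=\lceil f|R|\rceil$. On the single event of Theorem 2, less than a fraction $f$ of the resulting bounds fail.

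We finally return to best-arm identification, with finitely many arms and a unique best arm $i^*$. Let $u(N)$ be the radius of Figure 1 computed with $K_t\equiv1$, and set $u(0)=\infty$.

> **Count stopping.** Stop and output $i$ as soon as $\widehat\mu_i(t)-r_i(t)>\widehat\mu_j(t)+u(T_j(t))$ for all $j\ne i$.

This rule errs with probability at most $2\delta$ under every sampling rule. Indeed, apply Theorem 2 once to all arms, and once to the negated rewards of $i^*$ alone. On both events, an output $i\ne i^*$ would give $\mu_i>\mu_{i^*}$. By Corollary 1, the $\log n$ in the generic LIL stopping rule of [1, Section 5] can thus be replaced by $\log(t/T_i(t))$. This is bounded whenever the candidate holds a constant share of the samples.

The same argument explains the stopping rule of lil'UCB. After pulling each arm once, that algorithm pulls an arm maximizing $\widehat\mu_i(t)+(1+\beta)U(T_i(t))$, where
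$$U(N)=(1+\sqrt\varepsilon)\sqrt{\frac{2(1+\varepsilon)}N\log\frac{\log((1+\varepsilon)N)}\delta}.$$
It stops and outputs $i$ when $T_i\ge1+a\sum_{j\ne i}T_j$. The error bound in [1] is of order $\sqrt\delta$.

**Corollary 3.** *Fix $\varepsilon,\beta>0$ and $a>((2+\beta)/\beta)^2$. There is $\delta_0=\delta_0(\varepsilon,\beta,a)>0$ such that, for $\delta\le\delta_0$ and any finite number of arms, lil'UCB outputs a suboptimal arm with probability at most $2\delta$.*

**Proof.** The ratio $\log(eN)/\log((1+\varepsilon)N)$ is bounded in $N$. So for small $\delta$ and all $N$, $U(N)$ exceeds both $u(N)$ and the radius in Corollary 1 for $t\le2N$. Also, $\sup_{N\ge1,\,N'\ge aN}U(N')/U(N)$ has limit superior at most $a^{-1/2}$ as $\delta\to0$. So for small $\delta$,
$$(2+\beta)U(N')<\beta U(N)\qquad\text{whenever }N'\ge aN .$$

Suppose the output is $i\ne i^*$. Just before the last pull, $T_i\ge aT_{i^*}$, $T_i\ge t/2$, and arm $i$ has the largest index. Outside an event of probability $2\delta$, this implies
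$$\mu_i+(2+\beta)U(T_i)\ge\mu_{i^*}+\beta U(T_{i^*}),$$
which contradicts the previous display. ∎

We have not optimized $C$ and report no simulations. With few arms, a plain union bound may be numerically smaller. The proofs give the exponent $1/6$, up to a logarithm, in place of $1/7$, and we do not know the best exponent. Optimality is in the worst case over sampling rules and sub-Gaussian noise with the given counts. Knowledge of the rule or of the gaps can give more.

## A Proof of the Lower Bound

**Step 1: The tournament dominates other selection rules.** Consider any rule that in round $s$ keeps at most $K(s)$ of its surviving arms, based on information independent of the rewards of that round. Couple it with the tournament as follows. The $l$-th best arm kept by the tournament receives the same reward as the $l$-th best arm kept by the rule. Any further arms in the tournament receive fresh rewards.

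The tournament then has the correct law. By induction on the rounds, its $l$-th largest sum is at least the rule's $l$-th largest sum, whenever the latter exists. So it suffices to construct some rule that achieves the bound.

In Steps 2–4 we treat $m=1$. Write $\rho\le1/2$ for the target probability, so that $g(s)=1+\log(K(s)/\rho)$. Put $\Lambda=g(N)$.

**Step 2: Tests for one arm.** Realize the rewards of each arm as the unit increments of its own Brownian motion $W$ on $[0,N]$. Let $v$ be as in Lemma 1, and put $v(r)=v_s$ for $r\in(s-1,s]$. For $z=1,2,4,\dots$ define
$$J_z=\{r:\ z\le\sqrt N\,v(r)<2z\},\qquad A_z=\int_{J_z}v^2\le4z^2,\qquad x_z=z^{2/3}.$$
By Lemma 1(a), the sets $J_z$ are intervals that partition $(0,N]$, and $J_z$ is empty unless $z>\sqrt{\Lambda/2}$.

If $A_z\le26x_z$, call all of $J_z$ *idle*. Otherwise let $J_z'$ be the initial part of $J_z$ on which $v^2$ has integral $A_z'=A_z-26x_z$, and call the rest idle. On $J_z'$, parametrize $\int v\,dW$ by $y=\int v^2$, with both integrals starting at the left endpoint. This gives a standard Brownian motion $B(y)$. The arm *passes test $z$* if
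$$|B(y)-y|\le x_z\qquad\text{for all }y\le A_z'.$$
The tests are independent of one another and of the idle increments.

By Chernoff's bound, the probability of no violation up to a given $y\le A_z'$ is at most $e^{-y/2+x_z}$. By the Cameron–Martin formula, the probability of passing is at least
$$e^{-A_z'/2-x_z}\ \mathbb P\Big(\sup_{y\le A_z'}|B(y)|\le x_z\Big)\ge e^{-A_z'/2-x_z}\,e^{-\pi^2A_z'/(8x_z^2)}\ge e^{-A_z'/2-6x_z}.$$
The small-ball estimate used here follows by optional stopping of the martingale $\cos(\pi B(y)/(2x_z))\,e^{\pi^2y/(8x_z^2)}$. Consequently, given no violation up to $y$, the test is passed with probability at least
$$e^{-(A_z'-y)/2-7x_z}\ge e^{\,6-(A_z-y)/2}.\tag{8}$$

Call an arm *good* if it passes all tests, and let $p>0$ be the probability of this. Call it *alive for round $s$* if it has no violation on $[0,s-1]$. Let $f_s$ be the probability that an arm is alive for round $s$ but not good.

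If all tests are finished by time $s-1$, then $f_s=0$. Otherwise, multiply (8) over the unfinished tests. An arm alive for round $s$ is then good with probability at least $\exp(6-\frac12\sum_{r\ge s}v_r^2)\ge e^{6-g(s)}$. In both cases,
$$f_s/p\le e^{g(s)-6}=e^{-5}K(s)/\rho .\tag{9}$$

**Step 3: A good arm survives.** Take an infinite sequence of independent arms, and start with the first $K(1)$ of them. In round $s$ keep $K(s)$ survivors, preferring arms that are alive and, among those, smaller indices. The first good arm in the sequence completes round $N$ provided that, for every $s$, fewer than $K(s)$ earlier arms are alive for round $s$.

To estimate this probability, assign to the arms, in order, the arrival times of an independent Poisson process of rate $1/p$. Good arms arrive at rate $1$, independently of the others. One arrives by time $3\rho$ with probability $1-e^{-3\rho}\ge1.5\rho$.

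Let $Y_s$ count the arms that arrive by time $3\rho$, are alive for round $s$, and are not good. By (9), $Y_s$ is Poisson with mean at most $3e^{-5}K(s)$. If $K(s)=k$, then
$$\mathbb P(Y_s\ge k)\le\frac{(3e^{-5}k)^k}{k!}\le(3e^{-4})^k .$$
Since $Y_s$ is nonincreasing in $s$, only the first $s$ with $K(s)=k$ needs to be checked for each $k$. So $Y_s<K(s)$ for all $s$ with probability at least $1-\sum_{k\ge1}(3e^{-4})^k\ge0.9$. The first good arm therefore completes round $N$ with probability at least $1.35\rho$.

**Step 4: Its sum is large.** The increment of $W$ over $J_z'$ equals
$$\int_{J_z'}v(r)\,dr+\int_0^{A_z'}\frac1v\,d\big(B(y)-y\big).$$
On $J_z$, the function $1/v$ is a nondecreasing step function bounded by $\sqrt N/z$. For a good arm, summation by parts bounds the second integral by $2x_z\sqrt N/z$ in absolute value.

The idle part of $J_z$ satisfies $\int v\le26x_z\sqrt N/z$ and has length at most $26x_zN/z^2$. The tested increments of a good arm thus sum to at least
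$$\Psi(g)-28\sqrt N\sum_{z>\sqrt{\Lambda/2}}z^{-1/3}=\Psi(g)-O(\sqrt N\Lambda^{-1/6}),$$
where the sum runs over powers of two.

The idle increments of the first good arm sum to a centered Gaussian variable with variance $O(N\Lambda^{-2/3})$, independent of the events in Step 3. With probability at least $0.9$ it is no less than minus two standard deviations. Since $0.9\cdot1.35\rho\ge\rho$, the theorem holds for $m=1$.

**Step 5: General $m$.** Run $2m-1$ independent copies of the rule above in parallel, each with schedule
$$K'(s)=\lfloor K(s)/(2m-1)\rfloor\ge K(s)/(4m)$$
and with $\rho=\min(\delta^{1/m},1/2)$. Together they keep at most $K(s)$ arms in round $s$.

If $\rho=\delta^{1/m}$, the first $m$ copies all succeed with probability at least $\delta$. If $\rho=1/2$, a majority of the copies succeed with probability at least $1/2\ge\delta$. In either case, with probability at least $\delta$ there are $m$ finalists whose sums are at least
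$$\Psi(g')-O\big(\sqrt N\,g'(N)^{-1/6}\big),\qquad g'(s)=1+\log(K'(s)/\rho).$$
Finally, $g\le g'+\log4$ and hence $g(N)\le3g'(N)$. By Lemma 1(c), the last display is at least $\Psi(g)-O(\sqrt N\,g(N)^{-1/7})$. Step 1 transfers the bound to the tournament. ∎
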